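# A short proof of convergence of the alternating direction method of multipliers for strongly and weakly convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang and Shen proved a convergence theorem for the alternating direction method of multipliers (ADMM) applied to $\min f(x)+g(Mx)$ in finite dimensions, where $f$ is strongly convex with modulus $\rho_1$ and $g$ is weakly convex with modulus $\rho_2$. We give a short, self-contained proof of their theorem. Its descent estimate consists of one identity, one monotonicity inequality for each function, and a $2\times2$ determinant. We assume that a critical point exists, that $\mu=\rho_1-\rho_2\|M\|^2>0$, and that the penalty satisfies $\rho>2\rho_2+2\rho_2^2\|M\|^2/\mu$. These conditions follow from theirs, and no rank or boundedness hypothesis is needed. The same estimate gives the $o(1/k)$ rate for squared successive differences and, under their smoothness and rank hypotheses, a linear rate. Adding one term to the Lyapunov function extends the convergence statement to $\mu\ge0$ and $\rho>2\rho_2$, and this penalty bound is sharp.

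**Keywords:** ADMM; Weakly convex function; Fejér monotonicity; Convergence rate

## 1 Introduction

### 1.1 Motivation and problem

Weakly convex penalties are used in sparse recovery because they shrink large coefficients less than convex penalties do. If the data term is sufficiently strongly convex, the whole objective remains convex, although a splitting method sees one nonconvex piece. The model is

$$\min_{x\in\mathbb R^n}F(x)=f(x)+g(Mx).\tag{1}$$

Throughout, $M\in\mathbb R^{m\times n}$, and $f$ and $g$ are proper closed functions with values in $\mathbb R\cup\{+\infty\}$. The function $f$ is strongly convex with modulus $\rho_1>0$, and $g$ is weakly convex with modulus $\rho_2>0$. We write

$$\mu=\rho_1-\rho_2\|M\|^2 .$$

With $L_\rho(x,y,p)=f(x)+g(y)+\langle p,Mx-y\rangle+\frac\rho2\|Mx-y\|^2$, ADMM starts from an arbitrary $(y^0,p^0)$ and computes

$$\begin{cases}x^{k+1}=\arg\min_x L_\rho(x,y^k,p^k),\\ y^{k+1}=\arg\min_y L_\rho(x^{k+1},y,p^k),\\ p^{k+1}=p^k+\rho(Mx^{k+1}-y^{k+1}).\end{cases}\tag{2}$$

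For $\rho>\rho_2$ each subproblem is proper, closed and strongly convex, so it has exactly one solution. The optimality conditions of the current $x$-step and the *previous* $y$-step are

$$-M^T\big(p^k+\rho(Mx^{k+1}-y^k)\big)\in\partial f(x^{k+1}),\qquad p^k\in\partial g(y^k)\qquad(k\ge1).\tag{3}$$

Our aim is to obtain the main theorem of Zhang and Shen [1, Theorem 3.2] from (3) in as few steps as possible.

### 1.2 Related work

Zhang and Shen [1] use the Lyapunov function $H^k=\frac\rho2\|y^k-y^*\|^2+\frac1{2\rho}\|p^k-p^*\|^2$ of convex ADMM [2]. Their first estimate contains a negative term in $y^{k+1}-y^*$ and a positive term in $Mx^{k+1}-y^k$. Because the indices differ, they expand both terms, apply monotonicity a third time between consecutive iterates, and use Young's inequality with a free parameter. They then pass to the limit in function values, distinguish two cases for $x^k$, and apply a subdifferential sum rule.

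The closest later work is by Bartz, Campoy and Phan [3], who treat (1) by an ADMM with two penalty parameters. They introduce two dual operators and use their maximal comonotonicity to identify the method with an adaptive Douglas–Rachford iteration. Convergence then comes from the theory of conically averaged mappings [4]. For equal penalties, the parameter condition in [3, Fact 3.7] becomes our condition (7), so we do not claim that bound as new.

For $M=I$, Douglas–Rachford splitting in this setting was analysed by Guo, Han and Yuan [5] and by Dao and Phan [6]. The proof in [6] estimates relaxed resolvents, composes them, describes the fixed points, and applies an abstract convergence theorem. Our inequality (9) is the ADMM counterpart of the Fejér-type inequality in [6, Theorem 4.2]. The point here is that it follows in one step from (3), for every $M$, without constructing any of these operators.

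Several other ingredients are borrowed. The vector $p^k+\rho y^k$ is the classical Douglas–Rachford variable of ADMM [7, 8], and the concluding cluster point argument is the standard one for Fejér monotone sequences. Svaiter [9] gave a simplified Fejér argument for monotone Douglas–Rachford splitting. Our quadratic form $Q$ is a lower bound for the curvature of $L_{\rho/2}$, and strong convexity of this half-penalty Lagrangian appears as a sufficient condition in Barber and Sidky [10, Appendix A.1].

Finally, Nilsson, Åkerman and Giselsson [11] found the sharp parameter range of a Douglas–Rachford method with two step sizes for convex functions, using a Lyapunov function with a Bregman term. Our supplementary Theorem 3.4 uses the same device, and for $M=I$ it can be deduced from their theorem (Remark 3).

**Table 1** Convergence proofs for (2). All assume that a critical point exists.

| | Moduli | $\rho$ must exceed | Main tools |
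|---|---|---|---|
| Zhang–Shen [1] | $\mu>0$ | $2\rho_2+8\rho_2^2\Vert M\Vert^2/\mu$ | $H^k$, three monotonicity inequalities, Young's inequality, sum rule |
| Bartz–Campoy–Phan [3], equal penalties | $\mu>0$ | $2\rho_2+2\rho_2^2\Vert M\Vert^2/\mu$ | duality, maximal comonotonicity, resolvents, conical averagedness |
| Theorem 3.2 | $\mu>0$ | $2\rho_2+2\rho_2^2\Vert M\Vert^2/\mu$ | one identity, two monotonicity inequalities, a determinant |
| Theorem 3.4 | $\mu\ge0$ | $2\rho_2$ | the same identity and inequalities, a Bregman term |

### 1.3 Contributions

- We prove [1, Theorem 3.2] in full, under the weaker Assumption 3.1. The whole argument is Lemma 3.1 and the proof of Theorem 3.2, and it uses nothing that comes after them.
- From the same lemma we prove convergence whenever a critical point exists, $\mu\ge0$ and $\rho>2\rho_2$. This closes the gap between the sufficient penalty bound and the divergence example in [1].
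- Under Assumption 3.1 we recover the sublinear rate of [1]. We also recover its linear rate when $\nabla g$ is Lipschitz, or when $\nabla f$ is Lipschitz and $M$ has full row rank.

Section 2 fixes the definitions, Sect. 3 proves convergence, Sect. 4 treats the rates, and Sect. 5 concludes.

## 2 Preliminaries

Vectors and triples of vectors carry the Euclidean norm, and $\|M\|$ is the operator norm.

**Definition 2.1** A proper closed function $h$ is *$\sigma$-convex*, where $\sigma\in\mathbb R$, if $h-\frac\sigma2\|\cdot\|^2$ is convex. Thus $f$ is $\rho_1$-convex and $g$ is $(-\rho_2)$-convex.

For such an $h$, the Fréchet and limiting subdifferentials at $z$ both equal $\sigma z$ plus the convex subdifferential of $h-\frac\sigma2\|\cdot\|^2$ [12, 8.8(c) and 8.12]. That is,

$$v\in\partial h(z)\iff h(z')\ge h(z)+\langle v,z'-z\rangle+\tfrac\sigma2\|z'-z\|^2\quad\text{for all }z'.\tag{4}$$

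The reader may take (4) as the definition. Since $h$ is lower semicontinuous, the inequality passes to limits in $(z,v)$, so $\partial h$ has a closed graph. Adding two instances of (4) gives

$$\langle v-v',z-z'\rangle\ge\sigma\|z-z'\|^2\qquad\text{for }v\in\partial h(z),\ v'\in\partial h(z').\tag{5}$$

**Definition 2.2** The set $S$ of *critical points* consists of the triples $(x^*,y^*,p^*)$ with $-M^Tp^*\in\partial f(x^*)$, $p^*\in\partial g(y^*)$ and $Mx^*=y^*$.

**Definition 2.3** The set $A$ consists of the triples $(x,y,p)$ with

$$-M^T\big(p+\rho(Mx-y)\big)\in\partial f(x),\qquad p\in\partial g(y).\tag{6}$$

The set $A$ is closed, and $S$ is exactly the part of $A$ on which $Mx=y$.

## 3 Convergence analysis

**Assumption 3.1** The set $S$ is nonempty, $\mu>0$, and

$$\rho>2\rho_2+\frac{2\rho_2^2\|M\|^2}{\mu}.\tag{7}$$

*Remark 1* Assumption 3.1 of [1] requires $S\ne\emptyset$ and, for some $\mu_0\in(0,\mu]$, the bound $\rho>2\rho_2+8\rho_2^2\|MM^T\|/\mu_0$. (The quantifier is printed there as "for all" positive constants, which cannot hold.) Since $\|MM^T\|=\|M\|^2$, that assumption implies ours.

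We group each $x$-iterate with the preceding $y$ and $p$, and put

$$w^k=(x^{k+1},y^k,p^k),\qquad r^k=Mx^{k+1}-y^k,\qquad u^k=p^k+\rho y^k .$$

Then (3) says that $w^k\in A$ for $k\ge1$, and the multiplier update says that

$$u^{k+1}=p^k+\rho Mx^{k+1}=u^k+\rho r^k.\tag{8}$$

So the single triple $w^k$ determines both $u^k$ and $u^{k+1}$ linearly.

**Lemma 3.1** *Let $\rho>0$, let $(x,y,p)$ be the difference of two points of $A$, and let $r=Mx-y$. Then*

$$\frac{\|p+\rho y\|^2-\|p+\rho Mx\|^2}{2\rho}\ \ge\ Q:=\rho_1\|x\|^2-\rho_2\|y\|^2+\frac\rho2\|r\|^2.\tag{9}$$

*Under Assumption 3.1 there is $c>0$, depending only on $\rho,\rho_1,\rho_2$ and $\|M\|$, such that*

$$Q\ge c\big(\|x\|^2+\|r\|^2\big).\tag{10}$$

*Proof* Since $\|y\|^2-\|Mx\|^2=\|r\|^2-2\langle r,Mx\rangle$, the left side of (9) equals

$$\big\langle -M^T(p+\rho r),x\big\rangle+\langle p,y\rangle+\frac\rho2\|r\|^2 .$$

By (5) and (6), the first term is at least $\rho_1\|x\|^2$ and the second is at least $-\rho_2\|y\|^2$. This proves (9). Next, $\|y\|\le\|M\|\|x\|+\|r\|$ gives

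$$Q\ge\mu\|x\|^2-2\rho_2\|M\|\,\|x\|\,\|r\|+\Big(\frac\rho2-\rho_2\Big)\|r\|^2 .$$

This quadratic form in $(\|x\|,\|r\|)$ is positive definite, because $\mu>0$ and its determinant $\mu(\frac\rho2-\rho_2)-\rho_2^2\|M\|^2$ is positive by (7). □

**Theorem 3.2** *Under Assumption 3.1, the iterates $(x^k,y^k,p^k)$ of (2) converge to a point of $S$ from every starting point. The limit of $x^k$ is the unique solution of (1).*

*Proof* Take any $w^*=(x^*,y^*,p^*)\in S$, and put

$$u^*=p^*+\rho y^*=p^*+\rho Mx^*,\qquad E^k=\frac1{2\rho}\|u^k-u^*\|^2 .$$

By (8), Lemma 3.1 applied to $w^k-w^*$ reads

$$E^k-E^{k+1}\ge c\big(\|x^{k+1}-x^*\|^2+\|r^k\|^2\big)\qquad(k\ge1).\tag{11}$$

The right side is therefore summable. Hence $x^k\to x^*$ and $y^k=Mx^{k+1}-r^k\to y^*$.

By (11) the sequence $u^k$ is bounded, so $p^k=u^k-\rho y^k$ has a cluster point $\bar p$. Since $A$ is closed and $Mx^*=y^*$, the triple $(x^*,y^*,\bar p)$ lies in $S$. With this triple as $w^*$, the sequence $E^k$ is nonincreasing and has a subsequence tending to $0$. Thus $E^k\to0$, and so $p^k\to\bar p$.

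Finally, add (4) for $-M^Tp^*\in\partial f(x^*)$ and for $p^*\in\partial g(Mx^*)$. The linear terms cancel, leaving

$$F(x)\ge F(x^*)+\frac\mu2\|x-x^*\|^2\qquad\text{for all }x.\tag{12}$$

So $x^*$ is the unique minimizer of $F$. □

*Remark 2* Part (i) of [1, Theorem 3.2] asserts that $(y^k,p^k)\to(y^*,p^*)$ and $Mx^k\to Mx^*$ for a critical point. (That point cannot be prescribed in advance, since multipliers need not be unique.) Part (ii) asserts that $x^k$ converges to a solution of (1). Theorem 3.2 contains both parts. It does not assume that $x^k$ is bounded, and it needs none of the extra hypotheses of part (ii).

The saving comes from completing the square in $H^k$:

$$E^k=H^k+\langle p^k-p^*,y^k-y^*\rangle .$$

This moves the negative term from $y^{k+1}$ to $y^k$, where it matches the residual $r^k$.

The main proof is now complete. We next ask how small the penalty may be. For this question and for the rates, we record that $p+\rho y$ controls the whole triple.

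**Lemma 3.3** *If $\rho>\rho_2$, there is a constant $C$ such that every difference $(x,y,p)$ of two points of $A$ satisfies $\|(x,y,p)\|\le C\|p+\rho y\|$.*

*Proof* Let $u=p+\rho y$. By (5), $\langle u,y\rangle\ge(\rho-\rho_2)\|y\|^2$, so $\|y\|\le\|u\|/(\rho-\rho_2)$. Then $\|p\|\le\|u\|+\rho\|y\|$, and (9) gives $\rho_1\|x\|^2\le\rho_2\|y\|^2+\|u\|^2/(2\rho)$. □

**Theorem 3.4** *If $S\ne\emptyset$, $\mu\ge0$ and $\rho>2\rho_2$, then the iterates of (2) converge to a point of $S$, and the limit of $x^k$ solves (1).*

*Proof* We use a standard fact [12, 11.3 and 12.60]. If $h$ is $\sigma$-convex with $\sigma>0$, then its conjugate $h^*$ is finite and convex with a $(1/\sigma)$-Lipschitz gradient, and $u\in\partial h(y)$ if and only if $y=\nabla h^*(u)$.

Let $\psi$ be the conjugate of the $(\rho-\rho_2)$-convex function $g+\frac\rho2\|\cdot\|^2$. Fix $w^*\in S$, define $u^*$ and $E^k$ as before, and let $k\ge1$. Then $y^k=\nabla\psi(u^k)$ and $y^*=\nabla\psi(u^*)$, so

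$$D^k:=\psi(u^k)-\psi(u^*)-\langle y^*,u^k-u^*\rangle\ge0 .$$

By (8) and the Lipschitz bound on $\nabla\psi$,

$$D^k-D^{k+1}\ge-\rho\langle y^k-y^*,r^k\rangle-\frac{\rho^2}{2(\rho-\rho_2)}\|r^k\|^2 .$$

In (9) we have $\rho_1\|x\|^2\ge\rho_2\|Mx\|^2=\rho_2\|y+r\|^2$, because $\mu\ge0$. Hence

$$E^k-E^{k+1}\ge2\rho_2\langle y^k-y^*,r^k\rangle+\Big(\frac\rho2+\rho_2\Big)\|r^k\|^2 .$$

For $V^k=E^k+\frac{2\rho_2}{\rho}D^k$ the inner products cancel, and

$$V^k-V^{k+1}\ge\frac{(\rho-2\rho_2)(\rho+\rho_2)}{2(\rho-\rho_2)}\|r^k\|^2 .$$

Thus $r^k\to0$. Lemma 3.3 gives $\|w^k-w^*\|^2\le2\rho C^2V^k$, so $w^k$ is bounded. It has a cluster point, which lies in $A$ and satisfies $Mx=y$, and so belongs to $S$.

Take this point as $w^*$. Then $V^k$ is nonincreasing and, by continuity of $\psi$, tends to $0$ along a subsequence. Therefore $V^k\to0$ and $w^k\to w^*$. Inequality (12) still holds and shows that $x^*$ solves (1). □

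*Remark 3* For $M=I$, the sequence $z^k=u^k/(\rho-\rho_2)$, $k\ge1$, follows Algorithm 1 of [11] for the convex functions $g+\frac{\rho_2}2\|\cdot\|^2$ and $f-\frac{\rho_2}2\|\cdot\|^2$. The parameters are $\alpha=1/(\rho-\rho_2)$, $\beta=1/(\rho+\rho_2)$ and $\theta=\rho/(\rho-\rho_2)$. The condition $\theta<\min\{2,2\alpha/\beta\}$ of [11, Theorem 3.3] is then $\rho>2\rho_2$.

The following limiting case of [1, Example 3.3] shows that the bound $2\rho_2$ cannot be lowered, however large $\rho_1$ is.

**Example 3.5** Let $m=n=1$ and $M=1$. Let $f$ be the indicator function of $\{0\}$, which is $\rho_1$-convex for every $\rho_1$, and let $g(y)=-\frac{\rho_2}2y^2$. Then $S=\{(0,0,0)\}$. Take $p^0\ne0$. If $0<\rho\le\rho_2$, the first $y$-subproblem is unbounded below. If $\rho_2<\rho\le2\rho_2$, then

$$x^{k+1}=0,\qquad y^{k+1}=\frac{p^k}{\rho-\rho_2},\qquad p^{k+1}=-\frac{\rho_2}{\rho-\rho_2}\,p^k ,$$

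and $p^k$ does not converge.

## 4 Sublinear and linear convergence rates

Both rate theorems of [1] also follow from Lemma 3.1.

### 4.1 Sublinear rate

**Theorem 4.1** *Under Assumption 3.1, $\|w^{k+1}-w^k\|^2=o(1/k)$. In particular,*

$$\frac\rho2\|y^{k+1}-y^k\|^2+\frac1{2\rho}\|p^{k+1}-p^k\|^2=o(1/k).$$

*Proof* Apply Lemma 3.1 to $(x,y,p)=w^{k+1}-w^k$ with $k\ge1$. By (8), $p+\rho y=\rho r^k$ and $p+\rho Mx=\rho r^{k+1}$. Since $Q\ge0$, we get $\|r^{k+1}\|\le\|r^k\|$. By (11), $\sum_k\|r^k\|^2<\infty$. So, as in [1, 13],

$$\frac k2\|r^k\|^2\le\sum_{j=\lceil k/2\rceil}^{k}\|r^j\|^2\to0 .$$

Finally, Lemma 3.3 gives $\|w^{k+1}-w^k\|\le C\rho\|r^k\|$. □

### 4.2 Linear rate

The two cases below include Assumptions 4.1 and 4.2 of [1], respectively.

**Theorem 4.2** *Let Assumption 3.1 hold, and let $w^*$ be the limit of $w^k$. Suppose that either*

*(a) $g$ is differentiable with an $L_g$-Lipschitz gradient, or*

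*(b) $f$ is differentiable with an $L_f$-Lipschitz gradient and $M$ has full row rank.*

*Then there is $q\in(0,1)$ such that $E^{k+1}\le qE^k$ for $k\ge1$, and $\|w^k-w^*\|^2=O(q^k)$.*

*Proof* Write $(x,y,p)=w^k-w^*$, so that $y=Mx-r^k$. In case (a), (6) gives $\|p\|\le L_g\|y\|$. In case (b), it gives

$$\sqrt{\lambda_{\min}(MM^T)}\,\|p+\rho r^k\|\le\|M^T(p+\rho r^k)\|\le L_f\|x\| ,$$

where $\lambda_{\min}(MM^T)>0$. In both cases $\|y\|$ and $\|p\|$ are at most a fixed multiple of $\|x\|+\|r^k\|$. Hence $E^k\le K(\|x\|^2+\|r^k\|^2)$ for a constant $K$, which we may take larger than $c$. Now (11) gives $E^{k+1}\le(1-c/K)E^k$, and Lemma 3.3 transfers the rate to $w^k$. □

## 5 Conclusions

Pairing $x^{k+1}$ with $(y^k,p^k)$ puts the ADMM iterates and the critical points in one closed set, on which a single inequality holds. Under Assumption 3.1 that inequality gives the convergence theorem of Zhang and Shen and their sublinear rate. Under the additional hypotheses of Theorem 4.2 it gives a linear rate. With a Bregman term it also gives convergence for $\mu\ge0$ and $\rho>2\rho_2$, provided a critical point exists. We have not proved rates in this larger range.
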